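\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\thesection}{\Roman{section}}
\allowdisplaybreaks

\title{A Square-Root Law for Distributed Gaussian Learning\\ with Noisy Belief Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well $n$ agents can learn a Gaussian mean when they see each other's estimates through noise of variance $\nu^2$. With exact exchanges, the mean square error after $k$ rounds is asymptotically $1/(nk)$. With noise, we find the exact optimum over all algorithms and all time-varying directed graphs. It is asymptotic to $2\nu/(\sqrt n\,k)$ for large $n$, and a linear rule with two numbers of memory attains it. On any fixed directed graph, the best possible gain over an isolated agent equals $\min_W(\sqrt{|W|}+|\partial W|)$ up to a factor $O(\log^2 n)$. Here $\partial W$ is the set of outside agents heard by the group $W$. Finally, agents who cannot tell observations from messages can still achieve order $1/k$, but on the complete graph their optimal error is about $n$ times that of an isolated agent.
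\end{abstract}

\section{Introduction}

Since the work of Jadbabaie et al.~\cite{jad12}, a central aim in distributed learning has been to show that exchanging beliefs lets each agent do as well as a central observer. For Gaussian observations and exact exchanges this aim has been met. Biau et al.~\cite{bia16} treated fixed graphs, and Nedi\'c, Olshevsky and Uribe~\cite{ned16} treated time-varying directed graphs. When $n$ agents each receive one unit-variance observation per round, these algorithms have mean square error $(1+o(1))/(nk)$ at time $k$.

Much less is known when estimates are perceived with noise. For this case, Wang and Chazelle~\cite{chu16} proved a polynomial rate whose exponent is inversely proportional to the degree. Their model differs from that of~\cite{ned16} in two ways: messages are noisy, and agents do not distinguish messages from observations. Section~III of~\cite{ned16} suggests that the second difference may account for the slower rate. We ask what each difference costs to the \emph{best possible} algorithm. The difficulty is that an estimate is also a message. It must stay close to the truth, and this leaves it little room to carry information through the noise.

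This tension has been studied in several forms. Vives~\cite{viv93,viv97} showed that agents who hold a single signal and see noisy aggregate actions learn slowly. He also showed that they put less weight on private information than a team would. Slow learning in chains and trees of Kalman filters was established in~\cite{kri24,dac26}, and~\cite{kri24} restores the order $1/k$ by reweighting the prior. Stochastic approximation over noisy links was analyzed in~\cite{kar12}. For finitely many states, the learning rate is bounded independently of $n$, both in equilibrium~\cite{har21,hua24} and for arbitrary strategies~\cite{bra25}. Brandl's bound~\cite{bra25} is the closest in spirit to ours, and it is approached on every large strongly connected network. To our knowledge, no earlier work gives the optimal error, or its dependence on the network, for repeated Gaussian observations and arbitrary rules.

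We prove three results.
\begin{enumerate}
\item \emph{Noise reduces the value of $n$ agents to order $\sqrt n$.} We find the exact optimal error for every $n$ and every noise level (Theorem~\ref{thm_sqrt}). In particular, the centralized error is unattainable under any positive noise.
\item \emph{The value of a network is an isoperimetric quantity.} We give a cut bound for all time-varying directed graphs, and match it within $O(\log^2 n)$ on every fixed directed graph (Theorem~\ref{thm_cut}).
\item \emph{Identifying signals matters for the constant and not for the exponent.} Without identification, the order $1/k$ is achievable on every graph sequence. On the complete graph, however, the optimal error is then between $n/k$ and $(n+1)/k$ (Theorem~\ref{thm_label}).
\end{enumerate}

The first lower bound combines the van Trees argument~\cite{gil95} with the entropy-power method of the Gaussian CEO problem~\cite{ooh98}, which was applied causally in~\cite{kos21}. Related bounds on Fisher information appear in~\cite{bar21}. The optimal rule resembles Schalkwijk--Kailath feedback coding~\cite{sch66}. The merging step in our network construction follows ideas from minimum-power broadcast~\cite{cal03} and from the packing of connected dominating sets~\cite{cen14}.

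Section~\ref{sec_setup} gives the model, the optimal algorithm and the square-root law. Section~\ref{sec_graphs} treats general graphs. Section~\ref{sec_labels} treats unidentified signals and returns to the comparison of~\cite{ned16} with~\cite{chu16}. Section~\ref{sec_examples} gives examples, and Section~\ref{sec_conclusions} concludes.

\textbf{Notation}: Agents appear as superscripts and times as subscripts, and $[n]=\{1,\dots,n\}$ with $n\ge2$. Logarithms are natural. We write $h$ for differential entropy, $I$ for mutual information, $\|\cdot\|_p$ for the $L^p$ norm, and $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$. The constant $C$ may change from line to line.

\section{Problem Setup, Algorithm and Results}\label{sec_setup}

The unknown parameter is $\theta\sim\mathcal N(0,1)$. At time $k\ge1$, agent $i$ makes the observation $S_k^i$, and its previous estimate $\theta_{k-1}^i$ produces the signal $Y_k^i$:
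\begin{align}\label{model}
S_k^i=\theta+\xi_k^i,\qquad Y_k^i=\theta_{k-1}^i+\nu Z_k^i .
\end{align}
Here $\nu>0$, $\theta_0^i=0$, and $\theta$ and all the $\xi_k^i,Z_k^i$ are independent standard Gaussians. As in~\cite{chu16}, all listeners of an agent receive the same signal. The graphs $\cG_k=([n],E_k)$ are deterministic, and $(j,i)\in E_k$ means that $i$ receives $Y_k^j$. Self-loops are allowed, and the complete graph includes them.

A \emph{rule} specifies each $\theta_k^i$ as a square-integrable function of agent $i$'s observations, the signals it has received up to time $k$, and an independent random seed $\omega$ shared by all agents. Rules may be nonlinear, may use unlimited memory, and may depend on the entire graph sequence. Until Section~\ref{sec_labels}, agents know the origin of every signal. The \emph{risk} of a rule is
\begin{align*}
R=\limsup_{k\to\infty}\ k\max_i M_k^i,\qquad M_k^i=\E(\theta_k^i-\theta)^2 .
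\end{align*}
Let $R^*$ be its infimum over rules. An isolated agent has risk $1$ and a central observer has risk $1/n$.

For the complete graph we propose the following algorithm, with a parameter $a\in(0,1)$. Set $\mu_1=D_1^i=0$ and $\bar Y_k=\frac1n\sum_jY_k^j$, and for $k\ge1$ let
\begin{subequations}\label{alg}
\begin{align}
\theta_k^i&=\mu_k+\frac{\nu a}{1-a^2}\,\frac{D_k^i}{k},\\
\mu_{k+1}&=\mu_k+\frac{\bar Y_{k+1}-\mu_k}{\nu a(k+1)},\\
D_{k+1}^i&=D_k^i+(S_{k+1}^i-\mu_k)-\frac a\nu(Y_{k+1}^i-\mu_k)-\frac{1-a^2}{\nu a}(\bar Y_{k+1}-\mu_k).
\end{align}
\end{subequations}
Thus $\mu_k$ is a public estimate, and $D_k^i$ is the private evidence that agent $i$ has not yet conveyed.

\begin{rem}
It is essential that the transmitted number is the one whose error is measured, as when agents observe each other's actions. With a separate channel of constant power, coding could remove the noise.
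\end{rem}

\begin{proposition}\label{prop_alg}
Under Eq.~\eqref{alg}, for every agent $i$,
\begin{align}\label{defF}
\lim_{k\to\infty}kM_k^i=F(a)\triangleq\frac{\nu^2a^2}{1-a^2}+\frac{(1-\nu a)^2}{na^2}.
\end{align}
\end{proposition}

\begin{proof}
Put $p=1-a^2$ and $X_k^i=\sum_{t\le k}\xi_t^i$, and define
\begin{align*}
\rho_k^i=D_k^i+pk(\mu_k-\theta),\qquad \eta_{k+1}^i=\frac{a\rho_k^i}{pk}+Z_{k+1}^i .
\end{align*}
Then $Y_{k+1}^i-\mu_k=\nu a(\theta-\mu_k)+\nu\eta_{k+1}^i$. Substitution in Eq.~\eqref{alg} gives
\begin{align*}
(k+1)(\mu_{k+1}-\theta)&=k(\mu_k-\theta)+\frac1{na}\sum_j\eta_{k+1}^j,\\
\rho_{k+1}^i&=\rho_k^i+\xi_{k+1}^i-a\eta_{k+1}^i=\Big(1-\frac{a^2}{pk}\Big)\rho_k^i+\xi_{k+1}^i-aZ_{k+1}^i .
\end{align*}
Hence, up to terms bounded in $L^2$,
\begin{align*}
k(\theta_k^i-\theta)=\frac{1-\nu a}{na^2}\sum_j(X_k^j-\rho_k^j)+\frac{\nu a}{p}\rho_k^i .
\end{align*}
The contribution of $\rho_1^i$ to $\rho_k^i$ is also bounded in $L^2$. Once it is dropped, the pairs $(X_k^j,\rho_k^j)$ are centered and independent across $j$.

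A recursion $x_{k+1}=(1-c/k+O(k^{-2}))x_k+b$ with $c>0$ satisfies $x_k/k\to b/(1+c)$. Therefore
\begin{align*}
\frac{\E(\rho_k^i)^2}{k}\to\frac{1+a^2}{1+2a^2/p}=p,\qquad \frac{\E[\rho_k^iX_k^i]}{k}\to\frac1{1+a^2/p}=p .
\end{align*}
So $X_k^i-\rho_k^i$ has variance $a^2k+o(k)$ and covariance $o(k)$ with $\rho_k^i$. Eq.~\eqref{defF} follows.
\end{proof}

Now consider an arbitrary rule on an arbitrary graph sequence. Let $\cH_k$ be generated by $\theta$, $\omega$ and \emph{all} signals up to time $k$. With $X_k^i=\sum_{t\le k}\xi_t^i$ as above, set
\begin{align*}
U_k^i=\E\Var(\theta_k^i\mid\cH_k)\le M_k^i,\qquad m_k^i=\E\Var(X_k^i\mid\cH_k)\le k .
\end{align*}
Let $\theta_t^j(s)$ be the estimate that agent $j$ would form from observations $s=(s_1,s_2,\dots)$, with the seed and its received signals held fixed. Define
\begin{align}\label{lik}
L_k^j(x)=\int_{\mathbb R^k}\prod_{t\le k}\varphi_\nu\big(Y_t^j-\theta_{t-1}^j(s)\big)\,\varphi_1(s_t-x)\,ds .
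\end{align}
Given $\theta$ and $\omega$, the joint density of all observations and signals up to time $k$ is the product over $j$ of these integrands at $x=\theta$. This gives the following standard factorization.
\begin{itemize}
\item[(F)] Given $\cH_k$, the agents' observation histories up to time $k$ are independent. The conditional density for agent $j$ is proportional to the integrand in Eq.~\eqref{lik} at $x=\theta$. It depends only on $\theta$, $\omega$, and the signals sent or received by $j$.
\end{itemize}

Two auxiliary lemmas lead to the main result. The first says that accuracy requires the signals to reveal private data. The second says that revealing data costs accuracy.

\begin{lemma}\label{lem_score}
Let $\Lambda_k=\sum_jX_k^j-\theta$. Then $\E[(\theta_k^i-\theta)\Lambda_k]=1$, and
\begin{align*}
1\le\sqrt{(M_k^i-U_k^i)\Big(1+\sum_j(k-m_k^j)\Big)}+\sqrt{U_k^im_k^i}.
\end{align*}
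\end{lemma}

\begin{proof}
Let $\bar\theta$ be the posterior mean given all observations up to time $k$. Then $\Lambda_k=(nk+1)(\bar\theta-\theta)$. The difference $\bar\theta-\theta$ is centered, has variance $1/(nk+1)$, and is independent of $\theta_k^i-\bar\theta$. This proves the identity.

Write $e=\theta_k^i-\theta$. By (F),
\begin{align*}
1=\E\big[\E[e\mid\cH_k]\,\E[\Lambda_k\mid\cH_k]\big]+\E\operatorname{Cov}(\theta_k^i,X_k^i\mid\cH_k).
\end{align*}
The two conditional means have second moments $M_k^i-U_k^i$ and $nk+1-\sum_jm_k^j$. Apply the Cauchy--Schwarz inequality to each term.
\end{proof}

\begin{lemma}\label{lem_epi}
For all $i$ and $k$,
\begin{align*}
k-m_k^i\le\frac1{\nu^2}\sum_{t<k}tU_t^i,\qquad \sum_{t\le k}\frac1{m_t^i}\le1+\log k+\frac1{\nu^2}\sum_{t<k}U_t^i .
\end{align*}
\end{lemma}

\begin{proof}
Let $N_t=(2\pi e)^{-1}\exp(2h(X_t^i\mid\cH_t))$. Then $N_1=1$ and $N_t\le m_t^i\le t$. By (F) and the Gaussian bound on entropy,
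\begin{align*}
I(X_t^i;Y_{t+1}^1,\dots,Y_{t+1}^n\mid\cH_t)=I(X_t^i;Y_{t+1}^i\mid\cH_t)\le\tfrac12\log(1+U_t^i/\nu^2)\le U_t^i/(2\nu^2).
\end{align*}
The conditional entropy power inequality~\cite{elg11} states that $e^{2h(X+\xi\mid\cH)}\ge e^{2h(X\mid\cH)}+2\pi e$ when $\xi$ is a standard Gaussian independent of $(X,\cH)$. Applied to $X_t^i$, $\xi_{t+1}^i$ and $\cH_{t+1}$, it gives
\begin{align*}
N_{t+1}-1\ge N_t\exp(-U_t^i/\nu^2).
\end{align*}
The right side is at least $N_t-tU_t^i/\nu^2$, and summing over $t$ proves the first claim. The left side is at most $N_{t+1}\exp(-1/N_{t+1})$. Hence $1/N_{t+1}\le\log(N_{t+1}/N_t)+U_t^i/\nu^2$, and summing proves the second.
\end{proof}

\begin{theorem}\label{thm_sqrt}
Let $R_n=\min_{0<a<1}F(a)$. Every rule on every graph sequence satisfies
\begin{align}\label{regret}
R\ \ge\ \liminf_{K\to\infty}\frac1{n\log K}\sum_{i=1}^n\sum_{k=1}^KM_k^i\ \ge\ R_n .
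\end{align}
On the complete graph $R^*=R_n$, attained by Eq.~\eqref{alg}. Moreover,
\begin{align*}
\frac1n<R_n\le\frac1n+\frac{2\nu}{\sqrt n},\qquad \lim_{n\to\infty}\sqrt n\,R_n=2\nu .
\end{align*}
\end{theorem}

\begin{proof}
The first inequality in Eq.~\eqref{regret} is immediate. Let $v$ be the lower limit, and suppose it is finite. Average over $i\in[n]$ and $k\le K$ with weights proportional to $1/k$. Along a subsequence, the averages of $kM_k^i$, $kU_k^i$ and $m_k^i/k$ converge to $v$, $u$ and $p$, with $(u,p)\in[0,v]\times[0,1]$. Lemmas~\ref{lem_score} and~\ref{lem_epi}, each followed by Cauchy--Schwarz, give
\begin{align}\label{static}
\sqrt{(v-u)\,n(1-p)}+\sqrt{up}\ge1,\qquad p\,(1+u/\nu^2)\ge1 .
\end{align}

The pairs in $[0,v]\times[0,1]$ satisfying Eq.~\eqref{static} form a compact set. Take one with the smallest $p$. We claim that the second inequality is then tight. Otherwise $u,p>0$, and we may write $u/v=\sin^2\alpha$ and $p/(n-(n-1)p)=\sin^2\beta$ with $\alpha,\beta\in(0,\pi/2]$. The first inequality reads
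\begin{align*}
\sqrt{v\,(n-(n-1)p)}\,\cos(\alpha-\beta)\ge1 .
\end{align*}
Decreasing $\alpha$ and $\beta$ by the same small amount preserves both inequalities and decreases $p$, a contradiction.

So, with $a=\sqrt{1-p}<1$, we have $u=\nu^2a^2/(1-a^2)$ and $\sqrt{up}=\nu a$. The first inequality forces $a>0$ and
\begin{align*}
v\ge F_+(a)\triangleq\frac{\nu^2a^2}{1-a^2}+\frac{\max(1-\nu a,0)^2}{na^2}.
\end{align*}
If $\nu a>1$, then $F(a)\ge F_+(a)\ge F(1/\nu)$. Hence $\min F_+=\min F$, which proves Eq.~\eqref{regret}. Proposition~\ref{prop_alg} gives attainment.

By Cauchy--Schwarz, $F(a)(1-a^2+na^2)\ge1$, so $R_n>1/n$. With $r=a^2/(1-a^2)$ we have $F_+(a)\le\nu^2r+1/n+1/(nr)$, and minimizing over $r$ gives the upper bound. Finally, $F(a)\ge2\nu|1-\nu a|/\sqrt n$, and the minimizer satisfies $\nu^2a^2\le R_n\to0$. This gives the limit.
\end{proof}

\begin{rem}
Announcing posterior means is far from optimal. Under that rule on the complete graph, all variables are jointly Gaussian. Since $\Lambda_k$ is orthogonal to agent $i$'s information, Lemma~\ref{lem_score} gives $\E[\Lambda_k\mid\cH_k,S_1^i,\dots,S_k^i]=(\theta_k^i-\theta)/M_k^i$. Therefore $U_k^i=(M_k^i)^2m_k^i$ and $1/M_k^i=1+k+\sum_{j\ne i}(k-m_k^j)$. Lemma~\ref{lem_epi} then yields $1/R\le1+nR^2/\nu^2$. The gain is thus $O(n^{1/3})$, a counterpart in the number of agents of Vives's cube-root law in time~\cite{viv93}.
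\end{rem}

\section{General directed graphs}\label{sec_graphs}

For a directed graph $\cG$ and $W\subseteq[n]$, let $\partial W$ be the set of agents outside $W$ with an edge into $W$. Write $\partial_kW$ for this set in $\cG_k$. Define
\begin{align*}
\Gamma(\cG)=\min_{W\ne\emptyset}\big(\sqrt{|W|}+|\partial W|\big),\qquad b(W)=\liminf_{K\to\infty}\frac1{\log K}\sum_{k\le K}\frac{|\partial_kW|}{k}.
\end{align*}
We will show that a group gains the square root of its size from its own members, and a constant from each outsider that it hears.

We first show that a large $\Gamma$ allows the work of relaying to be shared thinly. For $A\subseteq[n]$, let $\cG_A$ be the graph on $[n]$ that keeps the edges of $\cG$ with tail in $A$. A \emph{source} of $\cG_A$ is a strongly connected component that no edge enters.

\begin{lemma}\label{lem_relay}
Let $\kappa$ be an integer with $2\le\kappa\le\Gamma(\cG)/2$. There is a random set $A$ such that every source of $\cG_A$ has at least $\kappa$ agents, and $\Pr(j\in A)\le C\log n/\kappa$ for all $j$, with $C$ absolute.
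\end{lemma}

\begin{proof}
By hypothesis, every nonempty $W$ with $|W|\le\kappa^2$ has $|\partial W|\ge\kappa$. Start from $A=\emptyset$ and enlarge it in stages. Call a source \emph{small} if it has fewer than $\kappa$ agents.

In each stage, add to $A$ a random set $D$ containing each agent independently with probability $1/\kappa$. Also process every small source $K$ present at the start of the stage. Fix $r\in K$. Let $P$ be the set of agents that, at the start of the stage, are reachable in $\cG_A$ from $K$ and from no other source. These sets $P$ are disjoint for different sources.

\emph{Case 1: $\cG$ has at least $\kappa/2$ paths from $[n]\setminus P$ to $r$ that are disjoint except at $r$.} Shorten them so that only their first vertices lie outside $P$. Add the interior of each path whose first vertex is in $D$. Each agent of $P$ is added in this way with probability at most $1/\kappa$. With probability at least $1-e^{-1/2}>1/3$, some path is added, and then $K$ is reachable from another old source. In that event call $K$ \emph{successful}.

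\emph{Case 2: there is no such family.} By Menger's theorem, some set $Q\not\ni r$ with $|Q|<\kappa/2$ meets all paths from $[n]\setminus P$ to $r$. Let $T$ be the set of agents that reach $r$ in $\cG-Q$. Then $T\subseteq P$ and $\partial T\subseteq Q$. So $|\partial W\cap T|\ge\kappa/2$ for all nonempty $W\subseteq T$ with $|W|\le\kappa^2$.

Let $w$ be any probability vector on $T$. Let $\ell(j)$ be the least total vertex weight of a path from $j$ to $r$ within $T$, not counting $r$. Put $W_x=\{j\in T:\ell(j)\le x\}$. If $j\in\partial W_x\cap T$, then $\ell(j)-w(j)\le x<\ell(j)$. Hence
\begin{align*}
\int_0^{3/\kappa}|\partial W_x\cap T|\,dx\le1,
\end{align*}
which forces $|W_{3/\kappa}|>\kappa^2$.

List a shortest-path tree on $W_{3/\kappa}$, directed toward $r$, in depth-first preorder. Some $\kappa$ consecutive vertices have total weight at most $1/\kappa$. Adjoin the tree path from the first of them to $r$. Because subtrees are contiguous in preorder, the resulting set contains the tree path of each of its members. After removing $r$, it has weight at most $4/\kappa$. Adding it to $A$ makes $r$ reachable from at least $\kappa$ agents, counting $r$.

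Such a subset of $T$ exists for every $w$. By the minimax theorem, there is a random such subset containing each agent with probability at most $4/\kappa$. Add it to $A$, and call $K$ successful.

Every new source contains an old source. If a small new source contains a successful old source, then it contains a second small old source. So the number of small sources falls by at least half the number of successes, and its expectation contracts by a factor $5/6$. After $\lceil6\log(2n)\rceil$ stages, no small source remains with probability at least $1/2$. Each stage adds a given agent with probability at most $5/\kappa$. Conditioning on no small source remaining proves the lemma.
\end{proof}

\begin{theorem}\label{thm_cut}
There are constants $c,C>0$, depending only on $\nu$, such that the following hold.
\begin{enumerate}
\item[(a)] For every graph sequence and every nonempty $W$, we have $R^*\ge c/(\sqrt{|W|}+b(W))$.
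\item[(b)] If each edge of $\cG$ appears in every block of rounds $\{mB+1,\dots,(m+1)B\}$, then $R^*\le CB\log^2n/\Gamma(\cG)$.
\end{enumerate}
In particular, on every fixed directed graph,
\begin{align*}
\frac{c}{\Gamma(\cG)}\le R^*\le\frac{C\log^2n}{\Gamma(\cG)}.
\end{align*}
\end{theorem}

\begin{proof}[Proof of (a)]
Take a rule with risk less than $v$, so that $M_k^j\le v/k$ for all $j$ and all large $k$. We may assume $v\le1/12$. Let $k_l=4^l$. For the analysis only, introduce hints $\psi_l=\theta+\varepsilon_l$. The $\varepsilon_l$ are independent of everything else and uniform on $[-r_l,r_l]$, where $r_l^2=3v/k_l$.

Fix $i\in W$. Let $\cB_t$ be generated by $\omega$, the hints with $k_l\le t$, and, for $s\le t$, the observations $S_s^i$ and the signals $Y_s^j$ with $j\in W\cup\partial_sW$. Then $\theta_t^i$ is $\cB_t$-measurable, and
\begin{align}\label{total}
I(\theta;\cB_{k_N})\ge I(\theta;\psi_N)\ge h(\theta)-\log(2r_N)=N\log2-O(1).
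\end{align}
We expand the left side by the chain rule, revealing $\psi_l$ just after round $k_l$. Any fixed number of initial terms contributes $O(1)$, so we consider only large times.

\emph{Hints.} Since $\E(\psi_l-\theta_{k_l}^i)^2\le2r_l^2/3$, the hint $\psi_l$ contributes at most
\begin{align*}
\tfrac12\log(4\pi e\,r_l^2/3)-\log(2r_l)=\tfrac12\log(\pi e/3)<\log2-\tfrac16 .
\end{align*}

\emph{Splitting a round.} Given $\theta$ and $\cB_{t-1}$, property (F) shows that the following are mutually independent: $S_t^i$, each $Y_t^j$ with $j\in W$, and the vector $(Y_t^j)_{j\in\partial_tW}$. So the contribution of round $t$ is at most the sum of their separate informations about $\theta$ given $\cB_{t-1}$.

\emph{Agent $i$ and the boundary.} The signal $Y_t^i$ contributes nothing. For the others, subtract $\theta_{t-1}^i$ and use the Gaussian bound on entropy. The observation $S_t^i$ contributes at most $v/(2(t-1))$. The boundary contributes at most
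\begin{align*}
\frac1{2\nu^2}\sum_{j\in\partial_tW}\E(\theta_{t-1}^j-\theta_{t-1}^i)^2\le\frac{2v|\partial_tW|}{\nu^2(t-1)}.
\end{align*}

\emph{Other members of $W$.} Let $j\in W\setminus\{i\}$ and $k_l<t\le k_{l+1}$. For each $x$, the ratio $L_t^j(x)/L_{t-1}^j(x)$ is a probability density in $Y_t^j$ that is determined by $\cB_{t-1}$. By (F), at $x=\theta$ it is the conditional density given $\theta$ and $\cB_{t-1}$. Mutual information is at most the expected divergence from any reference density, and we take the reference with $x=\psi_l$. The bounds telescope to
\begin{align*}
\sum_{k_l<t\le k_{l+1}}I(\theta;Y_t^j\mid\cB_{t-1})\le\E\log Q_{k_l}-\E\log Q_{k_{l+1}},
\end{align*}
where
\begin{align*}
Q_k=\frac{L_k^j(\psi_l)}{L_k^j(\theta)}=\E\big[e^{\varepsilon_lX_k^j-k\varepsilon_l^2/2}\,\big|\,\cH_k,\varepsilon_l\big].
\end{align*}
Since $\E Q_k=1$, we have $\E\log Q_{k_l}\le0$.

For $k=k_{l+1}$, put $s=\varepsilon_l\sqrt k$ and $g=\E[X_k^j\mid\cH_k]/\sqrt k$. Then $s^2\le12v\le1$, and Lemma~\ref{lem_epi} gives $\E g^2=1-m_k^j/k\le v/\nu^2+o(1)$. Write $Q_k=1+sg+\varrho$. Jensen's inequality gives
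\begin{align*}
\E\varrho^2\le\E[e^{s^2}-1-s^2]\le\tfrac34\E s^4,\qquad \log Q_k\ge sg-s^2/2 .
\end{align*}
The function $Q-1-\log Q$ is at most $(Q-1)^2/2$ for $Q\ge1$, and at most $(\log Q)^2/2$ for $Q\le1$. In both cases, $Q_k-1-\log Q_k\le s^2g^2+\varrho^2+s^4/4$. Therefore
\begin{align*}
-\E\log Q_{k_{l+1}}\le(12\nu^{-2}+144)v^2+o(1).
\end{align*}

Insert these bounds in Eq.~\eqref{total}, divide by $N$, and take the lower limit. Restricting $K$ to powers of $4$ does not change $b(W)$, so
\begin{align*}
\tfrac16\le\big(1+4b(W)/\nu^2\big)v\log2+(12\nu^{-2}+144)|W|v^2 .
\end{align*}
This implies (a).
\end{proof}

\begin{proof}[Proof of (b)]
If $\Gamma(\cG)<4$, sample means suffice. Otherwise let $\kappa=\lfloor\Gamma(\cG)/2\rfloor$ and use $\omega$ to draw $A$ from Lemma~\ref{lem_relay}. In each source of $\cG_A$, choose a root and a spanning tree directed toward it. Choose also a spanning forest of $\cG_A$ directed away from these roots.

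Consider epochs $K\le k<2K$, where $K=2^lB$ is large. During an epoch, each agent announces a fixed baseline, apart from the pulses described next. The pulses are used to compute the baseline for the following epoch.

\emph{Transmissions.} Let $\bar S^j$ be the mean of agent $j$'s first $K$ observations. Put $q^j=\lfloor n\sqrt K\bar S^j\rfloor$ and $J=7n^3$. The agents sum the $q^j$ modulo $J$ toward each root, and then broadcast the totals along the forest. This takes at most $2n$ consecutive transmissions. Only agents of $A$ transmit, each at most twice.

A transmission occupies $J$ blocks, indexed by residues. To send $x$, the sender adds $\alpha$ to the estimates that generate its signals in block $x+o$. Here $o$ is a fresh uniform residue drawn from $\omega$. A receiver takes one of the sender's signals from each block and selects the largest. It errs with probability at most $Je^{-\alpha^2/(4\nu^2)}$.

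The schedule starts at a block chosen uniformly among the first $K/(2B)$ blocks after time $K$. For large $K$ it ends by time $2K$. The position of each pulse relative to the start is independent of the start. So agent $j$ is pulsing at a given time with probability at most $4B\Pr(j\in A)/K$.

\emph{The next baseline.} Let $N\ge\kappa$ be the size of the source at the root of agent $i$'s tree in the forest. The agent takes the integer $\Sigma$ nearest to $Nq^i$ in the residue class it obtained. Its next baseline is $\Sigma/(Nn\sqrt K)$.

Suppose that all decodings succeed and that $|\bar S^j-\theta|\le n/\sqrt K$ for all $j$. The true sum then differs from $Nq^i$ by at most $3n^3<J/2$, so it equals $\Sigma$. The baseline is then within $1/(n\sqrt K)$ of a mean of $NK$ observations. With $\alpha^2=72\nu^2\log n$, the exceptional event has probability at most $Cn^{-14}$. On that event the baseline is still within $J/\sqrt K$ of $\bar S^i$. By Cauchy--Schwarz, the event adds at most $CJ^2n^{-7}/K\le C/(nK)$ to the mean square error.

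Thus all baselines after the first epoch have mean square error at most $C/(\kappa K)$. Including the pulses,
\begin{align*}
M_k^j\le\frac{C}{\kappa K}+\frac{8\alpha^2B\Pr(j\in A)}{K}\le\frac{CB\log^2n}{\kappa k}.
\end{align*}
Since $\kappa\ge\Gamma(\cG)/4$, this proves (b).
\end{proof}

\section{Identical treatment of all signals}\label{sec_labels}

We now turn to the explanation proposed in~\cite{ned16} for the rate in~\cite{chu16}. As in~\cite{chu16}, observations and signals have the same noise level, so $\nu=1$. Let $\cM_k^i$ be the multiset consisting of $S_k^i$ and the signals received by $i$ at time $k$. A rule is \emph{unlabeled} if $\theta_k^i$ depends only on $\omega$ and $\cM_1^i,\dots,\cM_k^i$. In-degrees include self-loops.

When all in-degrees are at most $d\ge1$, consider the unlabeled rule
\begin{align}\label{alg_unl}
\theta_k^i=\theta_{k-1}^i+\frac1{k+d}\sum_{y\in\cM_k^i}(y-\theta_{k-1}^i).
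\end{align}
It has the form of the update in~\cite{chu16}, whose gain is about $1/((d+1)k)$ when the in-degree is $d$. Enlarging the gain is a familiar remedy in stochastic approximation, and we will see that it restores the order $1/k$.

The harder task is a lower bound for all unlabeled rules. To first order, an agent's multiset cannot detect a shift of its observation that is offset by a shift of its signals. The following lemma shows that agents with bounded signaling energy cannot detect it jointly either.

\begin{lemma}\label{lem_blind}
For $t\le T$ and $j\in[n]$, let $\xi_t^j,Z_t^j$ be independent standard Gaussians, and let $y_t^j=u_t^j+Z_t^j$. Let $\cM_t^j$ be the multiset of $\xi_t^j$ and the $y_t^l$, where $l$ ranges over a deterministic set of $d$ agents that may depend on $j$ and $t$. Suppose that $u_t^j$ is a function of $\cM_1^j,\dots,\cM_{t-1}^j$, with $\sum_t(u_t^j)^2\le b$ identically. Let $\Phi$ be a function of $\cM_1^1,\dots,\cM_T^1$ with $|\Phi|\le1$. Then
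\begin{align*}
\Big|\E\Big[\Phi\sum_{t\le T}z_t\Big]\Big|\le CT^{1/4},\qquad z_t\triangleq d\sum_j\xi_t^j-\sum_jZ_t^j,
\end{align*}
where $C$ depends only on $n$ and $b$.
\end{lemma}

\begin{proof}
\emph{Change of measure.} In this proof, expectations and norms refer to the measure under which all $\xi_t^j$ and $y_t^j$ are independent standard Gaussians. The original measure has density $\prod_{j,t}\ell_t^j$, where $\ell_t^j=\exp(u_t^jy_t^j-(u_t^j)^2/2)$. Put $F_1=\Phi\prod_t\ell_t^1$, and $F_j=\prod_t\ell_t^j$ for $j>1$. Then $\E|F_j|^p\le e^{p(p-1)b/2}$ for $p\ge1$.

Each $F_j$ depends only on the array $y$ and on agent $j$'s variables $\xi^j$. Let
\begin{align*}
g_j=\E[F_j\mid y],\quad \Psi^j=\prod_{l\ne j}g_l,\quad w_t^j=\E[F_j(d\xi_t^j+u_t^j)\mid y],\quad \sigma_t=\sum_ly_t^l .
\end{align*}
By independence given $y$, the quantity to be bounded is
\begin{align}\label{target}
\sum_t\Big(\sum_j\E[\Psi^jw_t^j]-\E\Big[\sigma_t\prod_lg_l\Big]\Big).
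\end{align}

Call a family $(A_t)_{t\le T}$ \emph{tame} if $\max_t\|A_t\|_p\le C_p$ for every finite $p$. Call it \emph{small} if also $\sum_t\|A_t\|_2^2\le C$. If $A,A'$ are small and $G$ is tame, then H\"older's inequality gives
\begin{align}\label{holder}
\sum_t\E|A_tA_t'G_t|\le\sum_t\|A_t\|_2\,\|A_t'\|_2^{1/2}\,\|A_t'G_t^2\|_2^{1/2}\le CT^{1/4}.
\end{align}

\emph{Some small families.} Define
\begin{align*}
\chi_t^j=d\xi_t^j-\sigma_t,\qquad \delta_t^j=(1-1/\ell_t^j)\chi_t^j+u_t^j .
\end{align*}
Both $|1-1/\ell_t^j|$ and $|\delta_t^j|$ are at most $|u_t^j|G_t$, where $G_t=Ce^{C|y_t^j|}(1+|\chi_t^j|)$ is tame and independent of $u_t^j$. Also,
\begin{align*}
\sum_t\E(F_ju_t^jG_t)^2\le b\,\E F_j^4+\sum_t\E(u_t^j)^2\,\E G_t^4\le C .
\end{align*}
So $\delta_t^j$, $F_ju_t^j$ and $F_j(1-1/\ell_t^j)$ are small. Bessel's inequality, applied given $y$, shows that $\E[F_j\xi_t^j\mid y]$ is small. Hence $w_t^j$ is small.

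\emph{Single rounds have little influence.} Let $\E_t$ integrate out all variables of round $t$. We claim that $g_j-\E_tg_j$ is small. Let $\Pi_t$ integrate out $\xi_t^j$, and let $\Pi_{-t}=\prod_{s\ne t}\Pi_s$. Let $\Sigma_t$ be conditional expectation given $\cM_t^j$ and the variables of all other rounds.

Consider a centered symmetric function of $d+1$ i.i.d.\ variables. Integrating out one variable retains the fraction $1-r/(d+1)$ of the squared norm of its Hoeffding component of order $r\ge1$~\cite{efr81}. Hence $\|\Pi_t\Sigma_tf\|_2\le\lambda\|f\|_2$ whenever $\E_tf=0$, where $\lambda=\sqrt{d/(d+1)}$.

Take $f=(1-\E_t)\Pi_{-t}F_j$ and write $f=(1-\Pi_t)f+\Pi_t(1-\Sigma_t)f+\Pi_t\Sigma_tf$. This gives
\begin{align*}
(1-\lambda)\|f\|_2\le\|(1-\Pi_t)\Pi_{-t}F_j\|_2+\|(1-\Sigma_t)F_j\|_2 .
\end{align*}
The projections $(1-\Pi_t)\Pi_{-t}$ have mutually orthogonal ranges, so the squares of the first terms sum to at most $\|F_j\|_2^2$. The ratio $F_j/\ell_t^j$ depends on round $t$ only through $\cM_t^j$, so the second term is at most $\|F_j(1-1/\ell_t^j)\|_2$. Since $g_j-\E_tg_j=\Pi_tf$, the claim follows.

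\emph{Expansion.} Let $\Psi_t^j=\prod_{l\ne j}\E_tg_l$. Then $\Psi^j-\Psi_t^j$ is a sum of fewer than $n$ products of a small family and a tame family. By Eq.~\eqref{holder}, we may replace $\Psi^j$ by $\Psi_t^j$ in Eq.~\eqref{target} at a cost $O(T^{1/4})$.

Next expand $\prod_lg_l$ using $g_l=\E_tg_l+(g_l-\E_tg_l)$. Terms with two or more differences cost $O(T^{1/4})$, again by Eq.~\eqref{holder}. Terms that do not involve round $t$ vanish against $\sigma_t$. So Eq.~\eqref{target} equals
\begin{align*}
\sum_{j,t}\E\big[\Psi_t^j(w_t^j-\sigma_tg_j)\big]+O(T^{1/4})=\sum_{j,t}\E\big[\Psi_t^jF_j(\chi_t^j+u_t^j)\big]+O(T^{1/4}).
\end{align*}
By exchangeability, $\E[\chi_t^j\mid\cM_t^j]=0$, so $\E[\Psi_t^j(F_j/\ell_t^j)\chi_t^j]=0$. Subtracting this turns each summand into $\E[\Psi_t^jF_j\delta_t^j]$. One more use of Eq.~\eqref{holder} leaves
\begin{align*}
\sum_j\E\Big[\Psi^jF_j\sum_t\delta_t^j\Big]+O(T^{1/4}).
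\end{align*}
A Gaussian integral shows that the mean of $\delta_t^j$ given the earlier rounds is $u_t^j(1-e^{(u_t^j)^2})$. Thus $\sum_t\delta_t^j$ is a martingale with bounded $L^2$ norm plus a drift bounded by $C\sum_t(u_t^j)^2$. The remaining expectations are therefore $O(1)$.
\end{proof}

\begin{theorem}\label{thm_label}
Let $\nu=1$.
\begin{enumerate}
\item[(a)] On every graph sequence with in-degrees at most $d$, Eq.~\eqref{alg_unl} satisfies $M_k^i\le(d+1)/(k+d)$ for all $i$ and $k$.
\item[(b)] On every graph sequence with all in-degrees equal to $d$, every unlabeled rule has $R\ge(d^2+1)/n$.
\end{enumerate}
In particular, the optimal unlabeled risk on the complete graph lies between $n+1/n$ and $n+1$.
\end{theorem}

\begin{proof}
(a) Let $e_k$ be the vector of errors $\theta_k^i-\theta$, and let $\mathcal L_k$ be the in-degree Laplacian of $\cG_k$. Then
\begin{align*}
(k+d)e_k=A_k\,(k+d-1)e_{k-1}+\zeta_k,\qquad A_k=\mathrm{Id}-\frac{\mathcal L_k}{k+d-1}.
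\end{align*}
Each $A_k$ is row stochastic. The vectors $\zeta_k$ are centered and independent, with coordinate variances at most $d+1$. Multiplication by a row stochastic matrix preserves this bound. Since $e_0=-\theta\mathbf 1$, iteration gives $(k+d)^2M_k^i\le d^2+k(d+1)\le(d+1)(k+d)$.

(b) Suppose $R<\infty$, and put $\Phi_k=\sqrt k(\theta_k^1-\theta)$, which is bounded in $L^2$. We claim that
\begin{align}\label{orth}
\E\Big[\Phi_k\,k^{-1/2}\sum_{t\le k}z_t\Big]\to0 .
\end{align}
Fix $\epsilon\in(0,1)$ and let $k_0=\lfloor\epsilon k\rfloor$. The terms with $t\le k_0$ contribute $O(\sqrt\epsilon)$. The remaining normalized sum $\zeta=k^{-1/2}\sum_{k_0<t\le k}z_t$ is Gaussian with bounded variance. Clipping $\Phi_k$ to $[-H,H]$ changes $\E[\Phi_k\zeta]$ by at most $\|\Phi_k\|_2\|\zeta\|_4\Pr(|\Phi_k|>H)^{1/4}=O(H^{-1/2})$.

Let $u_t^j=\theta_{t-1}^j-\theta$. Define a modified system, with the same rules and noises, in which agent $j$ emits $\theta+Z_t^j$ whenever $\sum_{k_0<s\le t}(u_s^j)^2>b$. In the original system, $\E\sum_{k_0<t\le k}(u_t^j)^2\le C(1+\log(1/\epsilon))$ for large $k$. By Markov's inequality, the systems differ by time $k$ with probability $O_\epsilon(1/b)$. Passing to the modified system therefore changes the clipped expectation by $O_\epsilon(H/\sqrt b)$.

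Now condition on $\theta$, $\omega$ and the first $k_0$ rounds, and subtract $\theta$ from all observations and signals. The modified system satisfies the hypotheses of Lemma~\ref{lem_blind}, so its clipped expectation is $O_b(Hk^{-1/4})$. Letting $k\to\infty$, $b\to\infty$, $H\to\infty$ and $\epsilon\to0$, in this order, proves Eq.~\eqref{orth}.

Finally, let $\Lambda_k'=\Lambda_k-\frac d{d^2+1}\sum_{t\le k}z_t$, whose second moment is $1+kn/(d^2+1)$. Lemma~\ref{lem_score} and Eq.~\eqref{orth} give $\E[\Phi_k\Lambda_k']/\sqrt k\to1$. By Cauchy--Schwarz, $1\le Rn/(d^2+1)$.
\end{proof}

When every agent observes in every round, the degree-dependent exponent of~\cite{chu16} is therefore due to the choice of gain. The intuition of~\cite{ned16} is nevertheless right at the level of constants. On the complete graph, identifying the signals improves the optimal error by a factor asymptotic to $n^{3/2}/2$.

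\section{Examples}\label{sec_examples}

The table lists optimal risks on the complete graph, with $\nu=1$ in the noisy cases. The entries are evaluations of the formulas above. An isolated agent has risk $1$.

\begin{center}
\begin{tabular}{rccc}
$n$ & exact exchanges & noisy signals & noisy unlabeled signals\\ \hline
$25$ & $0.04$ & $0.275$ & between $25$ and $26$\\
$100$ & $0.01$ & $0.151$ & between $100$ and $101$\\
$10^4$ & $0.0001$ & $0.0182$ & between $10^4$ and $10^4+1$
\end{tabular}
\end{center}

Thus ten thousand agents with noisy signals do about as well as $55$ agents with exact ones.

The simulations in~\cite{ned16} include paths and grids. There, taking $W$ to be a single agent gives $\Gamma\le5$. By Theorem~\ref{thm_cut}, noise limits the gain on these graphs to a constant, however many agents there are.

As a directed example, place the agents on a ring and let each hear its $d<n$ predecessors. Every nonempty $W$ has either $|\partial W|\ge d$ or $W\cup\partial W=[n]$. Hence $\min(d,\sqrt n)\le\Gamma\le\min(d+1,\sqrt n)$. Up to logarithmic factors, the gain grows linearly in $d$ until $d=\sqrt n$, where it reaches that of the complete graph.

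\section{Conclusions}\label{sec_conclusions}

We found the optimal error of distributed Gaussian learning when estimates are shared through noise, and showed that a linear rule attains it. We characterized the value of every fixed directed network up to a factor $O(\log^2n)$, and we separated the cost of noise from the cost of unidentified signals.

Several questions remain. We do not know whether the logarithmic factors in Theorem~\ref{thm_cut} are needed. For $B$-periodic sequences, our upper and lower bounds may differ by a further factor $B$. The exact optimum is also open for agents with different precisions, and for noise drawn independently on each link.

\end{document}
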